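# Minimax Group Regret for Adversarial Bandits with Agent-Dependent Rewards Over Directed Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study $N$ agents who play a $K$-armed adversarial bandit for $T$ rounds, receive agent-dependent rewards, and compete as a group with the best common arm. For every known sequence of directed communication graphs and every $T\ge K^2$, we determine the minimax regret up to logarithmic factors. It equals $N\sqrt T+Q\sqrt K$, where $Q$ is defined by counting comparable pairs in the causal order of the network. No connectivity is assumed, and a consensus-based policy attains the bound. On a fixed graph with $T\ge N^2$, the quantity $Q$ is determined by an optimal partition of the agents into reachability chains. Thus a one-way path is as good as the complete graph, while some graphs with quadratically many links are no better than the empty graph. We also show that a policy with no knowledge of the network must lose a polynomial factor.

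***key words:*** *adversarial bandit, multi-agent system, consensus, minimax regret, partially ordered set*

## 1. Introduction

In the adversarial bandit problem, a player selects one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. The Exp3 policy loses $O(\sqrt{KT\ln K})$ against the best arm, and this is optimal apart from the logarithm [1]. Several players can try to reduce the factor $\sqrt K$ by sharing the work of exploration.

Cesa-Bianchi et al. quantified this gain for agents with identical rewards on a fixed undirected graph [2]. Bar-On and Mansour [3] and Yi and Vojnović [4] obtained bounds for individual agents in that setting. Qiu et al. allowed agent-dependent rewards, evaluated each choice by the network average of the rewards, and found the optimal dependence on the spectral gap of an undirected graph [5]. Hsieh et al. [6] and van der Hoeven et al. [7] compared the losses actually incurred with a common comparator, as we do, but with gradient feedback.

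Nakamura, Hayashi, and Inuiguchi proposed a consensus-based Exp3 policy for directed time-varying graphs [8]. Their regret and their numerical example allow the rewards to depend on the agent, although their analysis takes the rewards to be equal. Their worst-case bound is of order $N\sqrt{KT\ln K}$, which isolated agents also achieve. They left open how the regret depends on the connectivity of the network.

This paper answers that question for agent-dependent rewards. For every known graph sequence and $T\ge K^2$, we prove that the minimax regret is

$$\tilde\Theta\left(N\sqrt T+\sqrt K\,\max_{S}\frac{|S|^{3/2}}{\sqrt{c(S)}}\right).$$

Here $S$ ranges over nonempty sets of (agent, round) pairs, and $c(S)$ counts the ordered pairs of elements of $S$ that are equal or joined by a time-respecting path. A tilde hides powers of $\ln(NKT)$.

Section 2 describes the model and the policy. The matching bounds are proved in Sect. 3. Section 4 treats fixed, uniformly connected, and unknown networks, and Sect. 5 concludes.

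## 2. Layered Consensus Policy

Let $\mathcal V=\{1,\dots,N\}$, $\mathcal K=\{1,\dots,K\}$, and $\mathcal T=\{1,\dots,T\}$ with $K,T\ge2$. The network is a sequence of directed graphs $\mathcal G(t)=(\mathcal V,\mathcal E(t))$. It is known to the agents unless stated otherwise. We call $a=(i,t)\in\mathcal P=\mathcal V\times\mathcal T$ a *slot*, and we put $n=NT$ and $\Lambda=\ln(nK)>1$.

An arbitrary reward vector $X_a\in[0,1]^K$ is fixed in advance for each slot. In slot $a=(i,t)$, agent $i$ chooses an arm $k_a$ and observes $X_a(k_a)$. It then sends messages along its outgoing links in $\mathcal E(t)$. Messages are unrestricted and may be relayed.

We write $(j,s)\prec(i,t)$ if $s<t$ and there are agents $j=v_s,\dots,v_t=i$ such that $v_\tau=v_{\tau+1}$ or $(v_\tau,v_{\tau+1})\in\mathcal E(\tau)$ for $s\le\tau<t$. This is the causal order of Lamport [9]: data from slot $b$ can be used in slot $a$ exactly when $b\prec a$. For $S\subset\mathcal P$, let $c(S)$ be the number of $(a,b)\in S^2$ with $a=b$, $a\prec b$, or $b\prec a$. Define

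$$Q=\max_{\emptyset\ne S\subset\mathcal P}\frac{|S|^{3/2}}{\sqrt{c(S)}}. \tag{1}$$

The slots of one agent are pairwise comparable. By the Cauchy–Schwarz inequality,

$$c(S)\ge |S|^2/r\quad\text{if $S$ involves at most $r$ agents}. \tag{2}$$

Hence $Q\le N\sqrt T$. The sets $\mathcal P$ and $\mathcal V\times\{1\}$ give $Q\ge\sqrt{NT}$ and $Q\ge N$.

The policy averages states over earlier slots by means of a matrix $A$ indexed by $\mathcal P\times\mathcal P$.

**Assumption 1:** $A$ is nonnegative, its row and column sums are at most one, and $A_{ab}=0$ unless $b\prec a$.

Put $d_a=1-\sum_bA_{ab}$ and $\Gamma=(I-A)^{-1}=\sum_{r=0}^{T-1}A^r$. We measure $A$ by

$$L=L(A)=\sum_ad_a,\qquad \sigma=\sigma(A)=\max_a\Big(\sum_b\Gamma_{ab}^2\Big)^{1/2}.$$

The entry $\Gamma_{ab}$ is the probability that the backward random walk with substochastic kernel $A$, started at $a$, visits $b$. Thus $\Gamma_{ab}\le1$ and $1\le\sigma\le\sqrt T$. Also $N\le L\le n$.

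The policy has $M=\lceil\log_2n\rceil$ layers. Layer $m$ has the exploration rate $\alpha_m=2^{m-M-2}$ and the learning parameter

$$\beta_m=\min\left\{\sqrt{\frac{L\Lambda}{n}},\ \frac1{100}\sqrt{\frac{\alpha_m}{K\sigma^2\Lambda}},\ \frac{\alpha_m}{100K\Lambda}\right\}. \tag{3}$$

Let $\varepsilon=\beta_1/(nK)$. In slot $a$, the agent first performs a consensus step for all layers $m$ and all $k,l\in\mathcal K$:

$$w^m_a(k,l)=\sum_bA_{ab}\,w^{m,+}_b(k,l)+d_a\varepsilon. \tag{4}$$

Starting from the point mass $p^0_{a,k}$ on arm $k$, it computes the distributions

$$p^m_{a,k}=p^{m-1}_{a,k}+\sum_lw^m_a(k,l)\big(p^{m-1}_{a,l}-p^{m-1}_{a,k}\big). \tag{5}$$

Next, it privately draws a label. Each label $(m,l)$ has probability $\alpha_m/K$, and with this label the arm is drawn from $p^{m-1}_{a,l}$. The remaining probability, which exceeds $1/2$, goes to the label "exploit," with which the arm is drawn from $p^M_{a,1}$. Finally, the agent sets

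$$\hat X^m_a(l)=\frac K{\alpha_m}X_a(k_a)\,\mathbf 1\{\text{the label is }(m,l)\},$$

$$\tilde w^m_a(k,l)=w^m_a(k,l)\Big(1+\beta_m\big(\hat X^m_a(l)-\hat X^m_a(k)\big)\Big),\qquad
w^{m,+}_a(k,l)=\frac{\tilde w^m_a(k,l)}{\max\{1,\sum_{l'}\tilde w^m_a(k,l')\}}. \tag{6}$$

By induction, all weights are positive, and the sums of $w^m_a(k,l)$ and of $w^{m,+}_a(k,l)$ over $l$ are at most one. Hence (5) defines probability distributions.

One may regard $p^m_{a,k}$ as the $m$th revision of arm $k$. A revision hardly harms the best arm, and it improves every poor arm. Uniform exploration of the revised arms therefore becomes cheaper from layer to layer, so its rate can double. This resembles successive elimination [10] with all phases running at once. The factor in (6) is the Prod update [11], and its use to protect a favored strategy follows [12], [13].

## 3. Regret Analysis

As in [8], the pseudo-regret of the group is

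$$\overline{\text{Regret}}=R^*-\mathbb E\sum_{a\in\mathcal P}X_a(k_a),\qquad R^*=\max_{k\in\mathcal K}\sum_{a\in\mathcal P}X_a(k).$$

The minimax regret $\mathcal R(\mathcal G)$ is the infimum over policies of the supremum of this quantity over rewards. Our lower bounds allow shared randomness, although the policy does not need it. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We use two standard facts.

**(F1)** Suppose that martingale differences are bounded by $b$ in absolute value and that their conditional variances sum to at most $s$. Then their sum exceeds $y>0$ with probability at most $\exp(-y^2/(2s+2by/3))$ [14].

**(F2)** Suppose that an adaptive procedure reads entries of an array of independent Bernoulli variables. Change the means of some entries from $1/2$ to $1/2+\Delta$, where $0<\Delta\le1/4$. If the procedure reads $n_0$ of these entries in expectation before the change, then the mean of any $[0,1]$-valued output changes by at most $\Delta\sqrt{2n_0}$. This follows from the chain rule, Pinsker's inequality, and $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$, as in [1].

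### 3.1 Upper Bound for Given Weights

Define

$$V_m(k)=\mathbb E\sum_a\langle p^m_{a,k},X_a\rangle,\qquad B_m=\frac{L\ln(1/\varepsilon)+1}{\beta_m}+4\beta_mn.$$

The next lemma describes one layer. Its proof compares the weights with a random comparator that carries the same sampling noise, so that the noise cancels. In particular, the agents need not be close to agreement. The comparator is a normalized partition function of a directed polymer, and controlling it through $\sigma$ parallels the weak-disorder argument of [15].

**Lemma 1:** For all $1\le m\le M$ and $k,l\in\mathcal K$,

$$V_m(k)\ge V_{m-1}(k)-1+\tfrac23\max\{0,\ V_{m-1}(l)-V_{m-1}(k)-B_m\}. \tag{7}$$

*Proof :* Fix $m$ and $k$, and omit $m$ from the weights, estimates, and parameters. Put

$$g_a(l)=\langle p^{m-1}_{a,l}-p^{m-1}_{a,k},X_a\rangle,\qquad \hat g_a(l)=\hat X_a(l)-\hat X_a(k).$$

Given all earlier rounds, $\hat g_a(l)$ has mean $g_a(l)$.

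*Step 1: Conservation of weight.* Let $W_a$, $\tilde W_a$, and $W_a^+$ be the sums over $l$ of $w_a(k,l)$, $\tilde w_a(k,l)$, and $w^+_a(k,l)$. Put $z_a=\max\{0,\tilde W_a-1\}\in[0,1]$ and $Z=\mathbb E\sum_az_a$. Then $\tilde W_a=W_a^+ +z_a$. By (4) and the bound on the column sums,

$$\sum_aW_a\le\sum_aW_a^+ +LK\varepsilon\le\sum_aW_a^+ +\beta.$$

By (5) and (6), $\mathbb E[\tilde W_a-W_a]=\beta\,\mathbb E\langle p^m_{a,k}-p^{m-1}_{a,k},X_a\rangle$. Summing over $a$ gives

$$\beta\big(V_m(k)-V_{m-1}(k)\big)\ge Z-\beta. \tag{8}$$

*Step 2: Conditioning on the lower layers.* Give each slot an independent seed, which consists of its label and a uniform variable used to draw the arm. Call a slot *free* if its label does not belong to layers $1,\dots,m-1$. This has probability $q\ge1/2$. Let $\mathcal H$ be generated by the set of non-free slots and their seeds.

The estimates of layers below $m$ vanish at free slots. By induction on time, all weights and distributions of these layers are therefore $\mathcal H$-measurable. Given $\mathcal H$, the seeds of the free slots remain independent, and each label $(m,l)$ has probability $\alpha/(qK)$.

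Now fix $l$, and write $g_a=g_a(l)$ and $\hat g_a=\hat g_a(l)$. Given $\mathcal H$, the variable $\hat g_a$ depends only on the seed of $a$, and

$$\bar g_a:=\mathbb E[\hat g_a\mid\mathcal H]=\frac{g_a}{q}\mathbf 1\{a\text{ is free}\},\qquad |\hat g_a|\le\frac K\alpha,\qquad \mathbb E[\hat g_a^2\mid\mathcal H]\le\frac{4K}\alpha.$$

We have $|\bar g_a|\le2$. We also have $\mathbb E\bar g_a=\mathbb Eg_a$, because $g_a$ depends only on earlier rounds. Define $\xi_a$ by $1+\xi_a=(1+\beta\hat g_a)/(1+\beta\bar g_a)$. From (3),

$$\mathbb E[\xi_a\mid\mathcal H]=0,\qquad|\xi_a|\le\frac1{25\Lambda},\qquad\mathbb E[\xi_a^2\mid\mathcal H]\le\frac{1}{1000\,\sigma^2\Lambda}. \tag{9}$$

*Step 3: The random comparator.* Define

$$u_a=\sum_bA_{ab}u_b^+ +d_a,\qquad u_a^+=u_a(1+\xi_a).$$

Induction on time gives $\mathbb E[u_a\mid\mathcal H]=\mathbb E[u_a^+\mid\mathcal H]=1$. Put $x_a=w_a(k,l)$ and $x_a^+=w_a^+(k,l)$, and let

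$$\phi_a=u_a\ln(u_a/x_a),\qquad\phi_a^+=u_a^+\ln(u_a^+/x_a^+).$$

The function $u\ln(u/x)$ is jointly convex, so $\phi_a\le\sum_bA_{ab}\phi_b^+ +d_a\ln(1/\varepsilon)$. Since $x_b^+\le1$, Jensen's inequality gives $\mathbb E\phi_b^+\ge\mathbb E[u_b^+\ln u_b^+]\ge0$. Using the column sums again, we obtain

$$\sum_a\mathbb E[\phi_a-\phi_a^+]\le L\ln(1/\varepsilon). \tag{10}$$

On the other hand, the factor $1+\beta\hat g_a$ cancels in the ratio

$$\frac{u_a^+}{x_a^+}=\frac{u_a}{x_a}\cdot\frac{1+z_a}{1+\beta\bar g_a}.$$

Given $\mathcal H$, the variable $\xi_a$ is independent of $(u_a,x_a)$, and $\bar g_a$ is constant. Hence

$$\mathbb E[\phi_a-\phi_a^+]=\mathbb E\ln(1+\beta\bar g_a)-\mathbb E[u_a^+\ln(1+z_a)]\ge\beta\,\mathbb Eg_a-4\beta^2-\mathbb E[u_a^+z_a],$$

where we used $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. With (10), this yields

$$\beta\big(V_{m-1}(l)-V_{m-1}(k)\big)\le L\ln(1/\varepsilon)+4\beta^2n+\sum_a\mathbb E[u_a^+z_a]. \tag{11}$$

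*Step 4: Concentration of the comparator.* Consider the truncated recursion

$$v_a=\sum_bA_{ab}v_b^+ +d_a,\qquad v_a^+=v_a+\zeta_a,\qquad\zeta_a=v_a\xi_a\mathbf 1\{v_a\le5/4\}.$$

By induction, $0<v_a,v_a^+\le3/2$ and $\mathbb Ev_a^+=1$. In vector form, $v-\mathbf 1=A(v-\mathbf 1)+A\zeta$, and therefore

$$v_a-1=\sum_{b\prec a}\Gamma_{ab}\zeta_b.$$

Condition on $\mathcal H$ and list the slots in order of time. By (9), the summands are martingale differences bounded by $1/(20\Lambda)$, and their conditional variances sum to at most $1/(500\Lambda)$. Thus (F1) gives $\Pr(v_a>5/4)\le e^{-5\Lambda}$.

Let $E$ be the event that $v_a\le5/4$ for all $a$. On $E$, the two recursions coincide. Since $u_a^+$ and $v_a^+$ have the same mean,

$$\mathbb E[u_a^+\mathbf 1_{E^c}]=\mathbb E[v_a^+\mathbf 1_{E^c}]\le\tfrac32ne^{-5\Lambda}\le1/n.$$

As $0\le z_a\le1$, it follows that $\sum_a\mathbb E[u_a^+z_a]\le\frac32Z+1$. Then (11) gives $Z/\beta\ge\frac23(V_{m-1}(l)-V_{m-1}(k)-B_m)$. This inequality, $Z\ge0$, and (8) prove (7). □

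**Theorem 1:** Under Assumption 1, the layered consensus policy satisfies

$$\overline{\text{Regret}}=O\big(\sqrt{Ln\Lambda}+L\sigma\sqrt K\,\Lambda^{3/2}+LK\Lambda^3\big). \tag{12}$$

*Proof :* Let $k^*$ attain $R^*$. By (7), $V_m(k^*)\ge R^*-m$. Put $\rho_m=R^*-m-\min_kV_m(k)$. Applying (7) with $l=k^*$ gives

$$\rho_m\le\tfrac13\rho_{m-1}+\tfrac23B_m.$$

We have $\rho_0\le n\le B_1$, because $\beta_1\le1/n$. We also have $B_{m-1}\le2B_m$ for $m\ge2$, because $\beta_m/2\le\beta_{m-1}\le\beta_m$. By induction, $\rho_{m-1}\le4B_m$ and $\rho_m\le2B_m$ for all $m\ge1$.

Each label is independent of the earlier rounds, so the expected total reward is

$$\sum_m\frac{\alpha_m}K\sum_lV_{m-1}(l)+\Big(1-\sum_m\alpha_m\Big)V_M(1).$$

Since $\alpha_M=1/4$, we obtain

$$\overline{\text{Regret}}\le M+2B_M+4\sum_m\alpha_mB_m\le M+12\sum_m\alpha_mB_m.$$

By (3) and $\sigma\le\sqrt T$, we have $\ln(1/\varepsilon)=O(\Lambda)$ and

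$$B_m=O\big(\sqrt{Ln\Lambda}+L\sigma\sqrt{K/\alpha_m}\,\Lambda^{3/2}+LK\Lambda^2/\alpha_m\big).$$

Now (12) follows from $\sum_m\sqrt{\alpha_m}=O(1)$ and $M=O(\Lambda)$. □

### 3.2 Design of the Weights

Theorem 1 calls for random walks that rarely terminate and rarely meet. Well-spread random chains are known to force many comparable pairs [16], and we need a converse. We first treat one scale by adding capacities to Fulkerson's proof of Dilworth's theorem [17]. We then mix the scales, in the spirit of the unpredictable paths of [18].

**Lemma 2:** For every real $\mu\ge1$, some matrix $F$ satisfies Assumption 1, has entries at most $1/\mu$, and has $L(F)\le Q\sqrt\mu$.

*Proof :* Take two copies $a'$ and $a''$ of every slot. Join a source to each $a'$, and each $a''$ to a sink, with capacity one. Join $a'$ to $b''$ with capacity $1/\mu$ whenever $b\prec a$.

Given a cut, let $S$ consist of the slots $a$ with $a'$ on the source side and $a''$ on the sink side, and put $x=|S|$. Each slot outside $S$ contributes at least one to the cut, and each pair $b\prec a$ in $S$ contributes $1/\mu$. By (1), the capacity is at least

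$$n-x+\frac{c(S)-x}{2\mu}\ge n-\frac32x+\frac{x^3}{2\mu Q^2}\ge n-Q\sqrt\mu.$$

By the max-flow min-cut theorem, some flow has at least this value. Let $F_{ab}$ be its flow from $a'$ to $b''$. □

**Proposition 1:** Let $J=\lceil\log_2T\rceil$. Some matrix $A$ satisfies Assumption 1 with $L(A)\le(J+1)N$ and $\sigma(A)\le4JQ/N$.

*Proof :* Put $h=Q^2/N^2\ge1$. For $1\le j\le J$, let $F_j$ be given by Lemma 2 with $\mu=4^jh$, so that $L(F_j)\le2^jhN$. Let $F_0$ have the entry one at each position $((i,t+1),(i,t))$ and zero elsewhere, so that $L(F_0)=N$. Set

$$\theta_j=\frac{2^{-j}}h,\qquad\theta=\sum_{j=1}^J\theta_j\in\Big[\frac1{2h},\frac1h\Big),\qquad A=(1-\theta)F_0+\sum_{j=1}^J\theta_jF_j.$$

Then Assumption 1 holds and $L(A)\le(J+1)N$.

Let $U=\theta\sum_{t\ge0}(1-\theta)^tF_0^t$ and $F=\sum_{j=1}^J(\theta_j/\theta)F_j$. The row and column sums of $U$ are at most one, and its entries are at most $\theta$. Since $I-A=\theta U^{-1}(I-UF)$,

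$$\Gamma=\frac1\theta\sum_{r=0}^{T-1}(UF)^rU. \tag{13}$$

Write $\|\cdot\|$ for the largest Euclidean norm of a row. Then $\|U\|\le\sqrt\theta$.

For $r\ge1$, the matrix $(UF)^rU$ is the expectation of $UF_{j_1}\cdots UF_{j_r}U$, where the indices are independent and equal $j$ with probability $\theta_j/\theta\ge2^{-j}$. Let $j_r^*$ be the largest of these indices. Multiplication on either side by a nonnegative matrix with row and column sums at most one cannot increase the largest entry. Hence the product has entries at most $4^{-j_r^*}/h$ and row sums at most one, and its norm is at most $2^{-j_r^*}/\sqrt h$.

For $j<J$, the event $j_r^*=j$ requires that no index equal $j+1$. Therefore

$$\sum_{r=1}^{T-1}\mathbb E\,2^{-j_r^*}\le\sum_{j=1}^{J-1}2^{-j}\sum_{r\ge1}(1-2^{-j-1})^r+T2^{-J}\le2J-1.$$

By (13), $\sigma\le\theta^{-1/2}+(2J-1)/(\theta\sqrt h)\le4J\sqrt h$. □

### 3.3 Minimax Regret

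**Theorem 2:** There is an absolute constant $C$ such that, for every sequence of directed graphs and every $T\ge K^2$,

$$C^{-1}\big(N\sqrt T+Q\sqrt K\big)\le\mathcal R(\mathcal G)\le C\big(N\sqrt T+Q\sqrt K\big)\ln^4(NKT). \tag{14}$$

*Proof :* Theorem 1 and Proposition 1 give the regret $O(N\sqrt T\Lambda+Q\sqrt K\Lambda^{7/2}+NK\Lambda^4)$. Since $K\le\sqrt T$, the upper bound follows.

For the lower bound, it suffices to give random rewards under which every policy has large expected regret. First let all agents have the same reward vector in each round, with independent fair coins as entries. Every policy earns $NT/2$ in expectation, while the better of the first two arms earns $NT/2+\Omega(N\sqrt T)$. Hence $\mathcal R(\mathcal G)=\Omega(N\sqrt T)$.

Let $S$ attain (1), and put $\mu=c(S)/|S|$, so that $Q=|S|/\sqrt\mu$. By (2), $|S|\le N\mu$. If $\mu<K$, then $Q\sqrt K\le NK\le N\sqrt T$, and the proof is complete.

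Assume $\mu\ge K$. A slot of $S$ has on average $(\mu-1)/2$ predecessors in $S$. Thus the set $S'$ of slots of $S$ with at most $\mu$ predecessors in $S$ has size at least $|S|/2$. Put $\Delta=\frac16\sqrt{K/\mu}$. Under $\Pr_0$, let all $X_a(k)$ be independent fair coins. Under $\Pr_\kappa$, raise the mean of arm $\kappa$ to $1/2+\Delta$ in the slots of $S'$.

Fix $a\in S'$. The arm $k_a$ can be computed by simulating only the slots $b\prec a$. Let $n_\kappa$ be the expected number under $\Pr_0$ of such slots that lie in $S'$ and choose $\kappa$. Then $\sum_\kappa n_\kappa\le\mu$. By (F2) and concavity,

$$\frac1K\sum_\kappa\Pr\nolimits_\kappa(k_a=\kappa)\le\frac1K+\Delta\sqrt{\frac{2\mu}K}\le\frac12+\frac{\sqrt2}6<\frac34.$$

For uniformly random $\kappa$, the expected regret is therefore at least $\Delta|S'|/4\ge Q\sqrt K/48$. □

These proofs use the network only through its causal order. Theorem 2 therefore also holds with arbitrary known link delays, once $\prec$ is defined accordingly.

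The upper bound improves on [2], [3] even for identical rewards. On a ring with $N=K$, the regret bounds per agent in those papers are at best of order $K^{1/4}\sqrt T$, whereas Theorem 3 below gives $\tilde O(\sqrt T)$ on average over the agents. The lower bounds in [4] do not apply to our model. They concern messages that carry only the sender's own data, and their delay term is derived from a learner whose feedback is all delayed.

## 4. Network Examples

### 4.1 Fixed Directed Graphs

In a fixed graph, call a set of agents a *chain* if, of any two of its members, one can reach the other. The connecting paths may leave the set. Define

$$\chi=\min\Big\{\sum_j\sqrt{|\mathcal C_j|}\ :\ \mathcal C_1,\mathcal C_2,\dots\text{ partition $\mathcal V$ into chains}\Big\}.$$

**Theorem 3:** For every fixed directed graph and $T\ge N^2$,

$$\frac{\chi\sqrt T}{3(1+\log_2N)^2}\le Q\le14\chi\sqrt T.$$

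Consequently, $\mathcal R(\mathcal G)=\tilde\Theta(N\sqrt T+\chi\sqrt{KT})$ for $T\ge\max\{N,K\}^2$.

*Proof :* We first show that a set $S$ of $x\ge1$ slots, all belonging to a chain of $r$ agents, satisfies

$$c(S)\ge x^3/(196\,rT). \tag{15}$$

Put $p=\lceil48rT/x\rceil\le49rT/x$. If $p>r$, then $x<48T$, and (15) follows from (2).

Otherwise, order the chain so that each agent reaches all later ones. Split it into consecutive groups of size $\lceil r/p\rceil$, and split $\mathcal T$ into consecutive intervals of length $\lceil T/p\rceil\ge N$. The last group and the last interval may be smaller. This gives a grid with at most $p$ rows and $p$ columns, whose cells contain at most $4rT/p^2$ slots each.

A diagonal consists of the cells with a given difference of the two indices. There are fewer than $2p$ diagonals, so at least $x^2/(2p)$ ordered pairs from $S$ share a diagonal. Such a pair is comparable unless its cells are equal or consecutive, because a full interval is long enough for a message to arrive. Hence

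$$c(S)\ge\frac{x^2}{2p}-\frac{12xrT}{p^2}\ge\frac{x^2}{4p},$$

which proves (15).

For arbitrary $S$, let $S_j$ be its part on the chain $\mathcal C_j$ of an optimal partition. By (15) and Hölder's inequality,

$$|S|\le\sum_jc(S_j)^{1/3}\big(14\sqrt{|\mathcal C_j|T}\big)^{2/3}\le c(S)^{1/3}\big(14\chi\sqrt T\big)^{2/3}.$$

This is the upper bound on $Q$.

For the lower bound, repeatedly remove a largest chain from the remaining agents, always using reachability in the original graph. Each removed chain is a union of strongly connected components. Let $r(i)$ and $s(i)$ be the sizes of the removed chain and of the component that contain $i$. Then $\chi\le\sum_ir(i)^{-1/2}$. Hence there are powers of two $r$ and $s$ such that

$$\mathcal U=\{i: r\le r(i)<2r,\ s\le s(i)<2s\}\quad\text{satisfies}\quad\frac{|\mathcal U|}{\sqrt r}\ge\frac{\chi}{(1+\log_2N)^2}.$$

The set $\mathcal U$ is a union of components. Every chain in $\mathcal U$ has fewer than $2r$ agents, since it was entirely available when its first member was removed.

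Define the height of a component in $\mathcal U$ as the largest number of components in a chain within $\mathcal U$ that ends there. The maximum height $H$ is at most $\min\{N,2r/s\}$. Take $H$ consecutive time intervals of length $\tau=\lfloor T/H\rfloor\ge Ts/(4r)$. Assign interval number $H+1-y$ to the components of height $y$, and let $S$ be the resulting set of slots.

If one component reaches another, it is assigned a later interval. Slots of $S$ in different components are therefore incomparable. Thus $|S|=|\mathcal U|\tau$ and $c(S)\le2s\tau|S|$, which gives $Q^2\ge|\mathcal U|^2\tau/(2s)\ge|\mathcal U|^2T/(8r)$. □

Table 1 lists some consequences.

**Table 1** Minimax regret per agent up to logarithmic factors, for $T\ge\max\{N,K\}^2$.

| Network | Order of $\chi$ | $\mathcal R(\mathcal G)/N$ |
|---|---|---|
| Any strongly connected graph | $\sqrt N$ | $\sqrt{(1+K/N)T}$ |
| One-way path | $\sqrt N$ | $\sqrt{(1+K/N)T}$ |
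| $r$ equal levels, with all links from each level to the next | $N/\sqrt r$ | $\sqrt{(1+K/r)T}$ |
| Inward or outward star | $N$ | $\sqrt{KT}$ |
| Clique of $N/2$ agents broadcasting to $N/2$ listeners | $N$ | $\sqrt{KT}$ |

The last row separates agent-dependent rewards from identical rewards. With identical rewards, the listeners can reproduce the distribution used by the clique, and every agent obtains $\tilde O(\sqrt{(1+K/N)T})$ by [2]. With agent-dependent rewards, the same links save at most a logarithmic factor.

### 4.2 Uniformly Connected Networks

Say that a sequence has flooding time at most $D$ if $(j,s)\prec(i,t)$ whenever $t-s\ge D$. For example, $D=NB$ works if the union of any $B$ consecutive graphs is strongly connected. In this case the agents need not know the graphs.

**Corollary 1:** Let $T\ge\max\{K^2,D\}$. A policy that knows only $N,K,T,D$ and the agents' indices has regret

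$$\tilde O\big(N\sqrt{T+KT/N+KD}\big)$$

on every sequence with flooding time at most $D$. For some such sequence, this is optimal up to logarithmic factors.

*Proof :* Use the suborder in which $(j,s)$ precedes $(i,t)$ if $t-s\ge D$, or if $i=j$ and $s<t$. Lemma 2 and Proposition 1 apply to it unchanged. In this order, $c(S)\ge|S|^2-2ND|S|$. If $|S|\ge4ND$, then $|S|^3/c(S)\le2NT$. Otherwise (2) gives $|S|^3/c(S)\le4N^2D$. Theorem 1 now yields the upper bound.

For optimality, let $\mathcal G(t)$ be complete when $D$ divides $t$ and empty otherwise. The set $\mathcal V\times\{1,\dots,D\}$ shows that $Q\ge N\sqrt D$. Since also $Q\ge\sqrt{NT}$, Theorem 2 gives the lower bound. □

### 4.3 Unknown Networks

Some knowledge of the network is necessary. Call a policy *blind* if each agent knows only $N,K,T$, its index, the random seeds available to it, its observations, and its incoming messages, and broadcasts without knowing who listens. The law of an agent's play then depends only on the subgraph and the rewards of that agent and of those who can reach it. The next proof uses an exploration trade-off of the kind studied in [19].

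**Proposition 2:** Let $1\le\gamma\le\frac1{36}\sqrt{T/K}$. Suppose that a blind policy has worst-case regret at most $\gamma N\sqrt{KT}$ on every fixed directed graph. Then its worst-case regret on some one-way path through all agents is at least $N\sqrt{KT}/(6912\gamma)$.

*Proof :* Put $\Delta=3\gamma\sqrt{K/T}\le1/12$. In the base environment, all rewards are independent Bernoulli variables, with mean $1/2+\Delta$ for arm 1 and mean $1/2$ for the other arms.

We build the path one agent at a time. Suppose that its first $p\le N/4$ agents have been chosen. Attach every other agent as a leaf that listens only to the last chosen agent, or to nobody if $p=0$. We claim that some leaf chooses arms other than arm 1 more than $K/(576\Delta^2)$ times in expectation.

If not, some arm $k\ne1$ is chosen at most $1/(288\Delta^2)$ times in expectation, on average over the leaves. Raise its mean to $1/2+3\Delta$ at all leaves. No leaf hears from another leaf, so (F2) applies to each leaf with its own number of choices of $k$. By concavity, the average expected fraction of rounds in which a leaf now chooses $k$ is at most

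$$\frac1{288\Delta^2T}+3\Delta\sqrt{\frac2{288\Delta^2}}\le\frac12.$$

Against arm $k$, the leaves lose at least $3N\Delta T/4$, and the first $p$ agents gain at most $N\Delta T/4$. The regret is at least $N\Delta T/2>\gamma N\sqrt{KT}$, which is a contradiction.

Append the leaf given by the claim to the path. After $\lfloor N/4\rfloor+1$ steps, append the remaining agents in any order. Each selected agent plays on the final path with the same law as when it was a leaf. In the base environment, the expected regret is therefore at least $(N/4)K/(576\Delta)=N\sqrt{KT}/(6912\gamma)$. □

Take $N$ large, $K\ge N$, $T\ge K^2$, and $\gamma=N^{1/4}/36$. The minimax regret is $\tilde O(N\sqrt{KT})$ on every graph and $\tilde O(\sqrt{NKT})$ on a path. By Proposition 2, every blind policy exceeds the minimax regret by a factor $\tilde\Omega(N^{1/4})$ on some fixed graph.

## 5. Conclusion

We determined, up to logarithmic factors, the minimax group regret of adversarial bandits with agent-dependent rewards on every known directed time-varying network, for $T\ge K^2$. One count of comparable pairs gives both the hard instances and, through maximum flows, the consensus weights. On a fixed graph, the benefit of cooperation is governed by chains of reachability, whether or not messages can travel back. The results assume rewards fixed in advance and unrestricted messages. The exact logarithmic factors, the range $T<K^2$, and the effect of limited bandwidth are not settled here.
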